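# Exact Identification Under Shifting Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative Invariance identifies a linear causal parameter under hidden confounding, and uses it to predict in an unlabelled domain, when the covariate means of the training sources span $\mathbb R^p$. This guarantee needs at least $p$ sources and is stated for confounding that never changes. We allow interventions of arbitrary strength on the hidden confounders, acting along $q$ unknown directions. We replace the spanning condition by a necessary and sufficient condition on the first two moments of the covariates, and we determine exactly how many sources generic covariances require. With unrestricted noise means and $p\ge 4q\ge4$, the number is $q+3$ for a given confounding and $2q+3$ for all confoundings at once. Under random covariate shifts, two convex programs recover the parameter from $O(q+1)$ sources, however strong the hidden interventions are. We also prove a finite-sample bound whose leading term is minimax optimal for each fixed $q$, and asymptotic normality at the identifiability threshold.

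**Keywords:** Causal Inference; Hidden Confounding; Domain Adaptation; Latent Interventions.

## 1. Introduction

A regression fitted in some hospitals can fail in another because unrecorded variables act on both the covariates and the outcome. Data from several sources can separate the causal effect from this bias. García Meixide and Ríos Insua (2024) build a prediction method on that idea, called Generative Invariance (GI). It combines the causal parameter $\beta_*\in\mathbb R^p$ with the covariance $K_*$ between covariates and response noise, and adapts to a new domain using only its covariates. Their main theorem states that $\beta_*$ and $K_*$ are identifiable if the covariate means of the sources span $\mathbb R^p$.

The theorem needs as many sources as covariates. Its model also gives the noise the same mean, and the same covariance with the covariates, in every source. Both properties can fail as soon as a confounder, such as smoking, is distributed differently across hospitals. The authors leave interventions on hidden variables as an open problem, and ask for approximate identifiability.

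Related work falls into two groups. The first reduces the number of sources while keeping the confounders fixed. The Causal Dantzig (Rothenhäusler et al., 2019) uses changes in second moments. Long et al. (2023) combine these with changes in means, which gives the best rank condition we know for the GI model. Zhang et al. (2026) also assume an invariant law for the hidden variables. Loh (2019) and Saengkyongam et al. (2022) go beyond second moments by using invariance of the whole noise law. García Meixide and Ríos Insua (2025) develop a Bayesian version of GI.

The second group lets the confounders change. Rigobon (2003) and Taeb et al. (2021) obtain identification in models where the observed variables have mutually uncorrelated structural noises. Shen et al. (2023) bound the bias caused by latent interventions. Kivva et al. (2025) show that two environments do not identify a scalar effect when both the confounder and the treatment noise change. A low-rank structure across environments, placed on functions of the covariates, appears in Schur et al. (2026).

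We show that exact identification survives latent interventions, with no model for the covariates and no bound on the strength of the interventions. What matters is the number $q$ of directions along which the confounding moves. Our contributions are the following.

- We give a necessary and sufficient identifiability condition (Theorem 3.1). It contains the GI theorem and, up to centring, the condition of Long et al. (2023). When the confounding moves in more than $q$ directions, we compute the exact worst-case ambiguity (Corollary 3.1).
- We find the exact number of sources required by generic covariances (Theorem 3.2). It does not grow with $p$.
- We recover $\beta_*$ by convex optimization (Theorem 3.3). For random covariate shifts, the number of sources needed is optimal up to an absolute constant (Proposition 6.1).
- We extend the GI prediction to this setting and show that its guaranteed gain over the causal predictor cannot be improved (Proposition 3.2).
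- We prove a finite-sample bound, a lower bound and asymptotic normality (Section 5).

The starting point is that the covariance equations form a panel regression with interactive fixed effects (Bai, 2009), whose units are the covariates and whose periods are the sources. Several tools are therefore borrowed. Conditions at twice the rank are standard for such panels and in matrix recovery (Moon and Weidner, 2015; Recht et al., 2010), and dimension counts appear in Eldar et al. (2012). Our use of the nuclear norm follows Moon and Weidner (2018) and Negahban and Wainwright (2011).

Two features of the present problem need further arguments. The design consists of symmetric matrices, which constrains the constructions behind the lower thresholds. Also, latent interventions contaminate the design itself, so that plain nuclear norm minimization can fail. We repair this with a matrix analogue of the reweighting used in robust statistics (Cheng et al., 2019), similar in spirit to spectral deconfounding (Ćevid et al., 2020).

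### 1.1 Structure of the paper

Section 2 sets out the model. Section 3 contains the identification and prediction results. Section 4 defines the estimators and Section 5 gives their guarantees. Section 6 works through three examples. Longer proofs are in Appendices A–C, and the linear algebra they use is in Appendix D.

## 2. Notation and setup

The training sources are $z=1,\dots,Z$. The test environment is $z=0$, where only covariates are observed. In each environment,
$$Y_z\leftarrow\beta_*^TX_z+\varepsilon_z,\qquad X_z\in\mathbb R^p,$$
with finite second moments. Write $\mu_z=\mathbb EX_z$, $\Sigma_z=\operatorname{Cov}X_z\succ0$ and $K_z=\operatorname{Cov}(X_z,\varepsilon_z)$. A bar denotes an average over training sources. We make two assumptions.

**(M)** $\mathbb E\varepsilon_z=0$ for $z$ in a known, possibly empty, set $\mathcal Z_0\subseteq\{1,\dots,Z\}$.

**(A$_q$)** $K_1,\dots,K_Z$ lie in an unknown affine subspace of dimension at most $q$.

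The GI model satisfies both with $\mathcal Z_0=\{1,\dots,Z\}$ and $q=0$. More generally, (A$_q$) holds whenever
$$X_z=\Gamma H_z+X_z',\qquad \Gamma\in\mathbb R^{p\times q},\qquad \operatorname{Cov}(X_z',\varepsilon_z)=K_*,\tag{2.1}$$
because then $K_z=K_*+\Gamma\operatorname{Cov}(H_z,\varepsilon_z)$. The term $X_z'$ may contain any number of stable confounders and any additive shift independent of the noise. The term $\Gamma H_z$ covers three departures from the GI model.

1. There are $q$ hidden confounders $H_z$ whose law, and whose effect on the response, change arbitrarily with $z$.
2. In a linear structural model, the response has descendants among the covariates and its noise is perturbed. Here $H_z=\varepsilon_z$ and $q=1$.
3. The covariates follow $X=BX+\xi$ with $\operatorname{Cov}(\xi,\varepsilon)$ invariant, and $q$ fixed equations are replaced by arbitrary mechanisms, for example by randomization. Here $H_z$ holds the differences between the new and old right-hand sides, and $\Gamma$ the corresponding columns of $(I-B)^{-1}$.

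A vector $b$ is *compatible* with the data if the residuals $Y_z-b^TX_z$ satisfy (M) and (A$_q$). The parameter $\beta_*$ is *identifiable* if it is the only compatible vector. In that case each $K_z=\operatorname{Cov}(X_z,Y_z)-\Sigma_z\beta_*$ is identifiable too.

Let $m=Z-1$, and let $J\in\mathbb R^{Z\times m}$ have orthonormal columns orthogonal to the vector of ones. For $a_1,\dots,a_Z\in\mathbb R^p$, define the contrast matrix $[a_z]=(a_1|\cdots|a_Z)J$. Its rank is the dimension of the affine span of the $a_z$, and $\|[a_z]\|_F^2=\sum_z\|a_z-\bar a\|^2$. Put
$$\mathbf K=[K_z],\qquad M(v)=[\Sigma_zv],\qquad R(b)=[\operatorname{Cov}(X_z,Y_z-b^TX_z)].$$
The maps $M$ and $R$ are observable, and $R(\beta_*-v)=\mathbf K+M(v)$. The $j$th column of $M(v)$ is $\Delta_jv$, where $\Delta_j=\sum_zJ_{zj}\Sigma_z$. Let
$$\mathcal N=\{v:\mu_z^Tv=0\text{ for all }z\in\mathcal Z_0\},\qquad d=\dim\mathcal N.$$
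Then
$$\beta_*-v\text{ is compatible}\iff v\in\mathcal N\text{ and }\operatorname{rank}\{\mathbf K+M(v)\}\le q.\tag{2.2}$$

Singular values are written $s_1\ge s_2\ge\cdots$ and padded with zeros. The nuclear norm is $\|\cdot\|_*$. The heterogeneity of the covariates is measured by
$$\gamma_j=\min\{s_j(M(v)):v\in\mathcal N,\ \|v\|=1\},$$
with $\gamma_j=\infty$ if $d=0$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3. Population Generative Invariance

### 3.1 Stable confounding ($q=0$)

By (2.2), $\beta_*$ is identifiable exactly when no nonzero $v\in\mathcal N$ satisfies $\Sigma_1v=\dots=\Sigma_Zv$. The GI theorem is the case $\mathcal N=\{0\}$. The general statement is, up to centring, the rank condition of Long et al. (2023). The new results concern $q\ge1$, although most also hold at $q=0$.

### 3.2 Shifting confounding ($q\ge1$)

We treat exact and approximate identifiability together. Call a model *$\eta$-admissible* if it satisfies (M) and $s_{q+1}(\mathbf K)\le\eta$. Assumption (A$_q$) corresponds to $\eta=0$.

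**Proposition 3.1.** *Fix the covariate laws and $\eta\ge0$. A vector $v$ is the difference between the causal parameters of two $\eta$-admissible models with the same observed law if and only if $v\in\mathcal N$ and $s_{2q+1}(M(v))\le2\eta$.*

*Proof.* Suppose the parameters are $\beta_*$ and $\beta_*-v$. Then (M) gives $v\in\mathcal N$, and Weyl's inequality gives
$$s_{2q+1}(M(v))\le s_{q+1}(\mathbf K+M(v))+s_{q+1}(\mathbf K)\le2\eta.$$

Conversely, use the singular value decomposition to write $M(v)=M_1+M_2+M_3$, where $M_1,M_2$ have rank at most $q$ and $s_1(M_3)\le2\eta$. Set $\mathbf K=-M_1-M_3/2$ and let $K_z$ be the columns of $\mathbf KJ^T$. Define $\varepsilon_z=K_z^T\Sigma_z^{-1}(X_z-\mu_z)+\xi$, with $\xi$ an independent standard normal variable. This model is $\eta$-admissible. So is the model with parameter $\beta_*-v$ and noise $\varepsilon_z+v^TX_z$, since $\mathbf K+M(v)=M_2+M_3/2$. Both produce the same $(X_z,Y_z)$. ∎

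Taking $\eta=0$ gives the criterion.

**Theorem 3.1 (Identifiability).** *Fix the covariate laws and $q\ge0$. The following are equivalent.*

*(i) $\beta_*,K_1,\dots,K_Z$ are identifiable in every model with these covariate laws that satisfies (M) and (A$_q$).*

*(ii) For every nonzero $v\in\mathcal N$, the affine span of $\Sigma_1v,\dots,\Sigma_Zv$ has dimension at least $2q+1$. Equivalently, $\gamma_{2q+1}>0$.*

Like the spanning condition, (ii) involves only the covariates. The quantity $\gamma_{2q+1}$ also answers the question of approximate identifiability.

**Corollary 3.1.** *If $\gamma_{2q+1}>0$, the largest distance between the causal parameters of two observationally equivalent $\eta$-admissible models is exactly $2\eta/\gamma_{2q+1}$.*

We next count sources. Below, "almost every" refers to Lebesgue measure on $Z$-tuples of positive definite matrices. In (2.1), changing the covariances of independent additive shifts moves the $\Sigma_z$ through an open set while the $K_z$ stay fixed.

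**Theorem 3.2 (Number of sources).** *Let $1\le q<p$, and fix means for which $d\ge1$.*

*(i) Fix $K_1,\dots,K_Z$ that satisfy (A$_q$) and are not all equal. Then $\beta_*$ is identifiable for almost every $(\Sigma_1,\dots,\Sigma_Z)$ if and only if*
$$Z\ge q+2+\Big\lfloor\frac d{p-q}\Big\rfloor.\tag{3.1}$$
*If $\operatorname{rank}\mathbf K=q$ and $(p-q)(Z-q-1)<d$, there is a continuum of compatible vectors for almost every $(\Sigma_1,\dots,\Sigma_Z)$.*

*(ii) The conditions of Theorem 3.1 hold for almost every $(\Sigma_1,\dots,\Sigma_Z)$ if and only if $p>2q$ and*
$$Z\ge 2q+1+\Big\lceil\frac d{p-2q}\Big\rceil.\tag{3.2}$$

When nothing is known about the noise means, $d=p$. Then (3.1) reads $Z\ge q+3$ for $p>2q$, and (3.2) reads $Z\ge2q+3$ for $p\ge4q$. For example, four generic sources identify a hundred coefficients while one hidden confounder changes arbitrarily. The spanning condition would need a hundred sources, each with mean-zero noise.

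**Remark 3.1.** Special designs can save one source. For $d=p$, Theorem 3.1 forces $Z\ge2q+2$. At equality it holds exactly when every nontrivial linear combination of $\Delta_1,\dots,\Delta_{2q+1}$ is invertible. By Adams et al. (1965), the largest such family of real symmetric matrices has size $1$ for odd $p$ and $\mathrm{RH}(p/2)+1$ for even $p$. Here $\mathrm{RH}(2^{4a+b}k)=8a+2^b$ for odd $k$ and $0\le b\le3$. Hence, for $p\ge4q\ge4$, the minimum over all designs is $2q+2$ if $p$ is even and $\mathrm{RH}(p/2)\ge2q$, and $2q+3$ otherwise.

### 3.3 A convex estimand

The rank constraint in (2.2) is not convex. Its usual relaxation minimizes $\|R(b)\|_*$, which can fail under strong latent interventions because they also move the $\Sigma_z$ (Section 6.1). We therefore downweight a few directions first. Let
$$\mathcal F=\{W:0\preceq W\preceq I_p,\ \operatorname{tr}(I_p-W)\le q\},$$
and let $W_*$ attain
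$$\Lambda^2=\min_{W\in\mathcal F}\ \max_{v\in\mathcal N,\ \|v\|\le1}\|W^{1/2}M(v)\|_F^2.\tag{3.3}$$
The objective is the largest eigenvalue, on $\mathcal N$, of $\sum_z(\Sigma_z-\bar\Sigma)W(\Sigma_z-\bar\Sigma)$. Thus (3.3) is a semidefinite program that uses covariates only. Our estimand is
$$\beta_{opt}=\arg\min_b\big\{\|W_*^{1/2}R(b)\|_*:\ \mathbb EY_z=b^T\mu_z\text{ for }z\in\mathcal Z_0\big\}.\tag{3.4}$$

**Theorem 3.3 (Convex recovery).** *Suppose that $r\gamma_{r+2q}>\sqrt{8q}\,\Lambda$ for some integer $r\ge1$. Then $\beta_*$ is the unique solution of (3.4) in every model satisfying (M) and (A$_q$).*

*Proof.* Feasible points have the form $\beta_*-v$ with $v\in\mathcal N$. The matrix $W_*^{1/2}\mathbf K$ has rank at most $q$. By Lemma D.3(a) and (b), the objective at $\beta_*-v$ exceeds the objective at $\beta_*$ by at least
$$\|W_*^{1/2}M(v)\|_*-2\sqrt q\,\|W_*^{1/2}M(v)\|_F\ge\Big(\frac{r\gamma_{r+2q}}{\sqrt2}-2\sqrt q\,\Lambda\Big)\|v\|.$$
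This is positive for $v\ne0$. ∎

### 3.4 Prediction in the test environment

Once $\beta_*$ is identified, so is the affine span $\mathcal A$ of $K_1,\dots,K_Z$. Suppose that $K_0\in\mathcal A$. This is automatic if (A$_q$) extends to the test environment and $\dim\mathcal A=q$. Unlabelled data do not locate $K_0$ within $\mathcal A$. As with maximin effects (Meinshausen and Bühlmann, 2015), we use the point closest to the origin:
$$K_\dagger=\arg\min_{K\in\mathcal A}K^T\Sigma_0^{-1}K,\qquad f(x)=\beta_*^Tx+K_\dagger^T\Sigma_0^{-1}(x-\mu_0).$$
For $q=0$, this is the conditional mean of the GI generative model.

**Proposition 3.2.** *For every test environment with $K_0\in\mathcal A$,*
$$\mathbb E\{Y_0-f(X_0)\}^2=\mathbb E(Y_0-\beta_*^TX_0)^2-K_\dagger^T\Sigma_0^{-1}K_\dagger.$$
*For any fixed law of $X_0$, no measurable predictor guarantees a larger gain over all such environments.*

*Proof.* Expanding the square shows that the gain is $2K_\dagger^T\Sigma_0^{-1}K_0-K_\dagger^T\Sigma_0^{-1}K_\dagger$. Minimality of $K_\dagger$ gives $K_\dagger^T\Sigma_0^{-1}(K_0-K_\dagger)=0$, which proves the identity. For the second claim, take $\varepsilon_0=K_\dagger^T\Sigma_0^{-1}(X_0-\mu_0)+\xi$ with $\xi$ independent and centred. Then $K_0=K_\dagger$, and $f$ is the conditional mean of $Y_0$. ∎

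## 4. Empirical Generative Invariance

From now on we assume (A$_q$) and take $\mathcal Z_0=\emptyset$, so that $\mathcal N=\mathbb R^p$. The estimators are then valid whatever the noise means are.

Each source supplies $n$ i.i.d. labelled observations and a further $n$ observations of the covariates, which can be obtained by splitting the sample. All samples are independent. Let $\widehat M$ and $\widehat R$ be $M$ and $R$ computed from the unbiased sample covariances of the labelled data. Let $\widetilde M$ be computed from the additional covariates, and let $\widehat W$ solve (3.3) with $\widetilde M$ in place of $M$. For $t>0$, define
$$(\widehat\beta,\widehat B)\in\arg\min_{b\in\mathbb R^p,\ B\in\mathbb R^{p\times m}}\ \tfrac12\|\widehat W^{1/2}\widehat R(b)-B\|_F^2+t\|B\|_*.\tag{4.1}$$
Both steps are convex programs of size polynomial in $p$ and $Z$. They need only an upper bound on $q$.

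To reach the exact threshold (3.1), we also consider the nonconvex least squares estimator of Bai (2009), applied to the covariance equations:
$$\check\beta\in\arg\min_b\sum_{j>q}s_j^2(\widehat R(b)).\tag{4.2}$$

With either estimator, $K_z$ is estimated by the sample covariance between covariates and residuals. When $\dim\mathcal A=q$, the best-fitting affine subspace of that dimension estimates $\mathcal A$. Substituting the test sample moments in $f$ then gives predictions.

## 5. Generative Invariance asymptotics

For the finite-sample results, we fix the scale by assuming that, for all $u\in\mathbb R^p$, $s\in\mathbb R$ and $z$,
$$\mathbb Ee^{u^T(X_z-\mu_z)}\le e^{\|u\|^2/2},\qquad \mathbb Ee^{s(\varepsilon_z-\mathbb E\varepsilon_z)}\le e^{s^2\sigma^2/2}.\tag{5.1}$$

**Theorem 5.1 (Finite-sample bound).** *There are absolute constants $C_0,C_1,C$ for which the following holds. Assume (5.1) and $Z\le p\le n$. Suppose that, for some integer $r\ge1$, the number $\gamma=\gamma_{r+2q}$ is positive and*
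$$r\gamma\ge C_0\sqrt{q+1}\,\Lambda,\qquad n\ge C_0\,p\Big(\frac Z{r\gamma}\Big)^2.\tag{5.2}$$
*Take $t=2C_1\sigma\sqrt{p/n}$. Then, with probability at least $1-e^{-p}$,*
$$\|\widehat\beta-\beta_*\|\le\frac{C\sigma}{r\gamma^2}\left\{\Lambda\sqrt{\frac{(q+1)p}n}+\frac{Zp}n\right\}.$$

No lower bound on the nonzero singular values of $\mathbf K$ is needed. Latent interventions too weak to be detected are therefore covered.

For a subspace $\mathcal U$ of dimension at most $q$, let $P_{\mathcal U}$ and $P_{\mathcal U}^\perp$ project onto it and onto its orthogonal complement. Put $\Lambda_{\mathcal U}=\max_{\|v\|=1}\|P^\perp_{\mathcal U}M(v)\|_F$. Since $P_{\mathcal U}^\perp\in\mathcal F$, we have $\Lambda\le\Lambda_{\mathcal U}$.

**Proposition 5.1 (Lower bound).** *Fix such a $\mathcal U$, any means, and any covariances with $I/2\preceq\Sigma_z\preceq I$. For every estimator, there is a Gaussian model with these covariate moments, satisfying (A$_q$) and (5.1), in which the error is at least*
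$$\frac\sigma{16}\min\Big\{1,\frac1{\Lambda_{\mathcal U}}\sqrt{\frac pn}\Big\}$$
*with probability at least $1/16$.*

Section 6.1 compares the two bounds. For the limit law, let $P$ and $Q$ project onto the orthogonal complements of the column and row spaces of $\mathbf K$. Let $T_z$ be the matrix for which $T_zv$ is the $z$th column of $PM(v)QJ^T$. Define
$$\Phi=\sum_zT_z^TT_z,\qquad\Omega_z=\operatorname{Cov}\{(X_z-\mu_z)(\varepsilon_z-\mathbb E\varepsilon_z)\}.$$

**Theorem 5.2 (Asymptotic normality).** *Fix a model with finite fourth moments and $\operatorname{rank}\mathbf K=q$. Suppose that $\beta_*$ is identifiable, $\gamma_{q+1}>0$ and $\Phi$ is invertible. Then, as $n\to\infty$,*
$$\sqrt n(\check\beta-\beta_*)\xrightarrow{d}N\Big(0,\ \Phi^{-1}\sum_zT_z^T\Omega_zT_z\,\Phi^{-1}\Big).$$
*The three conditions hold whenever $\gamma_{2q+1}>0$. For $1\le q<p$, they also hold for almost every $(\Sigma_1,\dots,\Sigma_Z)$ under (3.1).*

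Root-$n$ estimation is thus possible with the smallest number of sources that generically gives identification.

## 6. Examples

### 6.1 Random shifts with arbitrary latent interventions

Let the covariates be the sum of three uncorrelated parts: a stable part, a hidden part $\Gamma H_z$ with $\operatorname{Cov}H_z=\Psi_z$, and an additive shift with a Wishart covariance. Then
$$\Sigma_z=\Sigma^\circ+\Gamma\Psi_z\Gamma^T+\frac\tau pG_z^TG_z,\tag{6.1}$$
where $\tau>0$ and the $G_z$ are independent $p\times p$ standard Gaussian matrices. García Meixide and Ríos Insua (2024) simulate covariances of this form without the middle term.

**Proposition 6.1.** *Let $C(q+1)\le Z\le p$. With probability at least $1-e^{-p}$, the following holds simultaneously for all $\Sigma^\circ$, all $\Gamma\in\mathbb R^{p\times q}$ and all $\Psi_1,\dots,\Psi_Z$. For $\mathcal U=\operatorname{range}\Gamma$ and some integer $r\ge cZ$,*
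$$\Lambda\le\Lambda_{\mathcal U}\le C\tau\sqrt Z,\qquad\gamma_{r+2q}\ge\tau/16.$$
*Moreover, the hypothesis of Theorem 3.3 and the first condition in (5.2) hold.*

The convex estimand is therefore exact with a constant multiple of the $2q+2$ sources that any uniform guarantee requires. The constant does not depend on $\tau$, $\Gamma$, $\Psi_z$ or $K_z$.

Under (5.1), for $n\ge Cp\max(1,\tau^{-2})$, Theorem 5.1 gives
$$\|\widehat\beta-\beta_*\|\le C\sigma\left\{\sqrt{\frac{(q+1)p}{nZ\tau^2}}+\frac p{n\tau^2}\right\}.$$
If also $I/2\preceq\Sigma_z\preceq I$, Proposition 5.1 gives the lower bound $c\sigma\sqrt{p/(nZ\tau^2)}$. Once $n\ge pZ/\tau^2$, the two agree up to a factor of order $\sqrt{q+1}$. The leading term improves with the total sample size $nZ$, whereas the original GI bound has the rate $\sqrt{p/n}$.

The weighting cannot be omitted. Take $q=1$, $\|\Gamma\|=1$ and $K_z=\Psi_z\Gamma$. Then $R(\beta_*+\Gamma)$ does not depend on the $\Psi_z$, while $\|R(\beta_*)\|_*$ grows without bound with their spread. For strong interventions, $\beta_*$ does not minimize the unweighted nuclear norm.

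### 6.2 Four sources in high dimension

Let $p$ be a multiple of four, $Z=4$ and $0<\tau<1$. With $S=\operatorname{diag}(1,-1)$ and $S'=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, set
$$\Delta_1=\tau S\otimes I_{p/2},\qquad\Delta_2=\tau S'\otimes S\otimes I_{p/4},\qquad\Delta_3=\tau S'\otimes S'\otimes I_{p/4},$$
and $\Sigma_z=I+\sum_jJ_{zj}\Delta_j$. The $\Delta_j$ anticommute and square to $\tau^2I$, so $M(v)^TM(v)=\tau^2\|v\|^2I_3$. Hence $\gamma_3=\tau$, and every model with $q=1$ is identified.

Ignoring the change in confounding is costly here. If $\mathbf K=(k|0|0)$, the least squares Causal Dantzig estimand $\arg\min_b\|R(b)\|_F$ misses $\beta_*$ by $\|k\|/(3\tau)$.

### 6.3 A design that fails

Let $q=1$, $K_z=\Psi_z\Gamma$ and $\Sigma_z=\Psi_z\Gamma\Gamma^T+D_z$, with every $D_z$ diagonal. If $\Gamma_j\ne0$ and $v=-e_j/\Gamma_j$, each $K_z+\Sigma_zv$ is a multiple of the coordinate vector $e_j$. So $\beta_*-v$ is compatible, however many sources there are. The noise of the $j$th covariate has exchanged roles with the confounder, as in the counterexample of Kivva et al. (2025). Such designs need further structural assumptions, for instance those of Rigobon (2003) or Taeb et al. (2021), whose results are complementary to ours.

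## 7. Conclusions

Identification in GI requires neither $p$ sources nor invariant confounding. For generic covariate shifts and $p\ge4q$, each further direction of change in the confounding costs one source, or two if the guarantee must hold for all confoundings at once.

Some gaps remain. The convex method reaches the required number of sources only up to a constant factor, and we give no polynomial-time algorithm at the exact thresholds. The finite-sample upper bound exceeds the lower bound by a factor $\sqrt{q+1}$ and a second-order term. Theorem 5.2 is pointwise and needs the exact rank. We have not evaluated the estimators on data.

## A. Auxiliary results for asymptotic theory

Let $E=[\widehat{\operatorname{Cov}}(X_z,\varepsilon_z)-K_z]$, so that
$$\widehat R(\beta_*-v)=\mathbf K+E+\widehat M(v).$$

**Lemma A.1.** *Assume (5.1) and $2\le Z\le p\le n$. Put $\delta=C_1\sqrt{p/n}$ for a large absolute constant $C_1$. With probability at least $1-e^{-p}$, for all $v$,*

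*(a) $s_1(\widehat M(v)-M(v))\le\delta\|v\|$ and $s_1(\widetilde M(v)-M(v))\le\delta\|v\|$;*

*(b) $s_1(E)\le\sigma\delta$;*

*(c) $|\langle E,\widehat WM(v)\rangle|\le\sigma\delta\|\widehat WM(v)\|_F$.*

*Proof.* Let $\zeta_z$ be either $\varepsilon_z/\sigma$ or $v^TX_z$ for a fixed unit vector $v$. Set $D=[\widehat{\operatorname{Cov}}(X_z,\zeta_z)-\operatorname{Cov}(X_z,\zeta_z)]$. Fix a matrix $B$ and let $b_z$ be the columns of $BJ^T$, so that $\sum_z\|b_z\|^2=\|B\|_F^2$.

Then $\langle B,D\rangle$ is a sum over $z$ of independent centred U-statistics. Their kernels $b_z^T(X-X')(\zeta-\zeta')/2$ have sub-exponential norm at most $C\|b_z\|$. Each U-statistic is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent kernels. By Jensen's inequality, the moment generating function bound behind Bernstein's inequality (Vershynin, 2018, Section 2.8) applies to it. Therefore
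$$\mathbb P\big\{|\langle B,D\rangle|>C\|B\|_F(\sqrt{x/n}+x/n)\big\}\le2e^{-x},\qquad x>0.\tag{A.1}$$

Part (a) bounds a trilinear form on unit spheres in dimensions $p,p,m$, with $B$ of rank one. Part (b) bounds a bilinear form in dimensions $p,m$. For (c), condition on $\widehat W$, which is independent of $E$. The claim then bounds a linear form on the unit sphere of $\{\widehat WM(v):v\in\mathbb R^p\}$, a space of dimension at most $p$.

In each case, the supremum is at most twice the maximum over a product of $1/6$-nets, which has at most $13^{3p}$ points. Apply (A.1) with $x=Cp$ and take a union bound. ∎

### A.1 Proof of Theorem 5.1

Work on the event of Lemma A.1, noting that $t=2\sigma\delta$. Write
$$A(v)=\widehat W^{1/2}\widehat M(v),\qquad F=\widehat W^{1/2}E,\qquad B_*=\widehat W^{1/2}\mathbf K.$$

*Step 1: the weighted design.* Since $\gamma>0$, we have $r\le Z$. Lemma D.3(b) gives $\Lambda\ge\gamma\sqrt{r/2}$. By (5.2), $Z\delta\le c_0r\gamma$, where $c_0=C_1/\sqrt{C_0}$ is as small as we wish. It follows that $\delta\le c_0\gamma$ and $\sqrt Z\delta\le\sqrt2c_0\Lambda$.

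Comparing $\widehat W$ with $W_*$ gives $\|\widehat W^{1/2}\widetilde M(v)\|_F\le(\Lambda+\sqrt Z\delta)\|v\|$. For large $C_0$, Lemmas A.1(a) and D.3(b) now yield
$$\|\widehat W^{1/2}M(v)\|_F\le2\Lambda\|v\|,\qquad\|A(v)\|_F\le2\Lambda\|v\|,\qquad s_r(A(v))\ge\gamma\|v\|/2.\tag{A.2}$$
Also $s_1(F)\le t/2$. Splitting $\widehat M$ into $M$ and $\widehat M-M$ gives
$$|\langle F,A(v)\rangle|\le\sigma\delta(2\Lambda+Z\delta)\|v\|=t(\Lambda+Z\delta/2)\|v\|.\tag{A.3}$$

*Step 2: the basic inequality.* Let $v=\beta_*-\widehat\beta$, $D=\widehat B-B_*$ and $\Xi=A(v)-D$. Compare the objective (4.1) at its minimizer and at $(\beta_*,B_*)$. Lemma D.3(a) and $|\langle F,D\rangle|\le t\|D\|_*/2$ give
$$\tfrac12\|\Xi\|_F^2+\tfrac t2\|D\|_*\le|\langle F,A(v)\rangle|+2t\sqrt q\,\|D\|_F.$$
We have $\|D\|_F\le\|A(v)\|_F+\|\Xi\|_F$ and $2t\sqrt q\|\Xi\|_F\le\|\Xi\|_F^2/4+4qt^2$. Together with (A.2) and (A.3), these imply
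$$\tfrac14\|\Xi\|_F^2+\tfrac t2\|D\|_*\le t\Theta\|v\|+4qt^2,\qquad\Theta=(1+4\sqrt q)\Lambda+Z\delta/2.$$

*Step 3: conclusion.* Put $x=\gamma\|v\|/2$ and $a=8\Theta/(r\gamma)$. By Lemma D.3(c) and (A.2),
$$\min(x^2,tx)\le atx+16qt^2/r.$$
Since $\sqrt{q/r}\le\sqrt{2q}\,\Lambda/(r\gamma)$, a large $C_0$ ensures $a\le1/2$ and $16q/r\le1/4$. If $x>t$, the display would give $x\le t/2$, a contradiction. So the minimum is $x^2$, and $x\le t(a+4\sqrt{q/r})$. Therefore
$$\|v\|\le\frac{Ct}{r\gamma^2}\big(\sqrt{q+1}\,\Lambda+Z\delta\big),$$
which is the stated bound. ∎

### A.2 Proof of Proposition 5.1

Let $h=(\sigma/4)\min\{1,\sqrt{p/n}/\Lambda_{\mathcal U}\}$. For $v\in\{\pm h/\sqrt p\}^p$, put $c_z(v)=P_{\mathcal U}^\perp(\Sigma_z-\bar\Sigma)v$. Let $X_z\sim N(\mu_z,\Sigma_z)$ and
$$Y_z=c_z(v)^T\Sigma_z^{-1}(X_z-\mu_z)+\sigma\xi/2,$$
with $\xi$ an independent standard normal variable.

Regard this as a model with $\beta_*=v$. Then $K_z=-P_{\mathcal U}\Sigma_zv-P^\perp_{\mathcal U}\bar\Sigma v$, so (A$_q$) holds. Since $\|\Sigma_z^{-1}c_z(v)\|\le h$, the noise variance is at most $\sigma^2/4+4h^2\le\sigma^2$. So (5.1) holds as well.

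The covariate laws do not depend on $v$. For neighbouring vertices $v,v'$, the Kullback–Leibler divergence between the full samples is at most
$$\frac{4n}{\sigma^2}\sum_z\|c_z(v-v')\|^2\le\frac{16n\Lambda_{\mathcal U}^2h^2}{p\sigma^2}\le1.$$
By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives a vertex at which the estimator has at least $p(1-2^{-1/2})/2>p/8$ wrong signs in expectation. There are at most $p$ wrong signs, so there are at least $p/16$ with probability at least $1/16$. On that event the error is at least $h/4$. ∎

## B. Proof of asymptotic normality

Let $\phi(B)=\sum_{j>q}s_j^2(B)$. Finite fourth moments give $E=O_P(n^{-1/2})$ and $\widehat M-M=O_P(n^{-1/2})$.

*Consistency.* Uniformly in $v$,
$$s_{q+1}(\widehat R(\beta_*-v))\ge\{\gamma_{q+1}-o_P(1)\}\|v\|-s_1(\mathbf K)-o_P(1),$$
while $\phi(\widehat R(\beta_*))=o_P(1)$. With probability tending to one, minimizers therefore exist and lie in a fixed ball. On that ball the objective converges uniformly to the continuous function $\phi(R(b))$, whose only zero is $\beta_*$. Hence $v=\beta_*-\check\beta=o_P(1)$.

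*Expansion.* Near $\mathbf K$, the function $\phi$ is the squared distance to the smooth manifold of matrices of rank $q$. The normal space of this manifold at $\mathbf K$ is the range of $D\mapsto PDQ$. So $\phi$ is smooth there, and
$$\nabla\phi(\mathbf K+D)=2PDQ+O(\|D\|_F^2).$$
The first-order condition is $\langle\widehat M(u),\nabla\phi(\mathbf K+E+\widehat M(v))\rangle=0$ for all $u$. It becomes
$$\Phi v=-\sum_zT_z^T\{\widehat{\operatorname{Cov}}(X_z,\varepsilon_z)-K_z\}+O_P\{(n^{-1/2}+\|v\|)^2\}.$$
Since $\Phi$ is invertible and $v=o_P(1)$, it follows that $v=O_P(n^{-1/2})$. The central limit theorem for the independent sample covariances gives the stated limit.

*The three conditions.* We have $v^T\Phi v=\|PM(v)Q\|_F^2$, and $M(v)-PM(v)Q$ has rank at most $2q$. Thus $\gamma_{2q+1}>0$ makes $\Phi$ invertible. It also gives $\gamma_{q+1}>0$ and, by Theorem 3.1, identifiability.

Under (3.1), $(p-q)(m-q)>p$. Theorem 3.2(i) gives identifiability almost everywhere, and Lemma D.2(a) with $B=0$ gives $\gamma_{q+1}>0$ almost everywhere. Rotate the columns so that $Q$ selects the last $m-q$ of them. Lemma D.1, with $\mathcal V=\mathbb R^p$ and every $\mathcal S_j=\operatorname{range}P$, shows that $v\mapsto PM(v)Q$ is injective almost everywhere. ∎

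## C. Proofs regarding population Generative Invariance

### C.1 Proof of Theorem 3.2

The map $(\Sigma_1,\dots,\Sigma_Z)\mapsto(\bar\Sigma,\Delta_1,\dots,\Delta_m)$ is a linear isomorphism. Every tuple $(\Delta_j)$ comes from positive definite $\Sigma_z$ once $\bar\Sigma$ is large enough. So null sets and nonempty open sets of tuples $(\Delta_j)$ correspond to sets of covariances of the same kind.

(i) If $m\le q$, every $v\in\mathcal N$ satisfies (2.2), and both claims follow. Otherwise apply Lemma D.2 with $B=\mathbf K\ne0$ and $\rho=q$. Identifiability holds almost everywhere exactly when $(p-q)(m-q)>d$, which is (3.1).

Now let $\operatorname{rank}\mathbf K=q$ and $(p-q)(m-q)<d$. Rotate the columns as in Appendix B. By Lemma D.1, for almost every design, $v\mapsto PM(v)Q$ maps $\mathcal N$ onto the normal space at $\mathbf K$. So $v\mapsto\mathbf K+M(v)$ meets the manifold of rank-$q$ matrices transversally at $v=0$. Near zero, the solutions of (2.2) form a manifold of dimension $d-(p-q)(m-q)>0$.

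(ii) If $\min(p,m)\le2q$, the criterion fails for every design. Otherwise apply Lemma D.2 with $B=0$ and $\rho=2q$. The criterion holds almost everywhere exactly when $(p-2q)(m-2q)\ge d$, which is (3.2). ∎

### C.2 Proof of Proposition 6.1

Let $L(v)$ be the $p\times Z$ matrix with columns $(G_z^TG_z/p-I)v$. By (6.1), the columns of $M(v)-\tau L(v)J$ lie in $\mathcal U$.

*Upper bound.* Let $g_{zi}$ be the rows of $G_z$. For unit vectors $w,v,a$,
$$w^TL(v)a=\frac1p\sum_{z,i}a_z\{(g_{zi}^Tw)(g_{zi}^Tv)-w^Tv\}.$$
Bernstein's inequality and the nets of Lemma A.1 give an absolute constant $C_2$ such that $s_1(L(v))\le C_2\|v\|$ for all $v$, except with probability $e^{-2p}$. Hence $\Lambda_{\mathcal U}\le C_2\tau\sqrt Z$.

*Lower bound.* Fix a unit vector $v$. The component of $G_z^TG_zv$ orthogonal to $v$ has squared norm distributed as $\chi^2_p\chi^2_{p-1}$, with independent factors. Recall that $\mathbb P(\chi_k^2\le k/2)\le e^{-k/16}$. Each column of $L(v)$ thus has squared norm at least $1/8$, except with probability $2e^{-(p-1)/16}$. The columns are independent, so for large $p$,
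$$\mathbb P\{\|L(v)\|_F<\sqrt Z/4\}\le2^Z\big(2e^{-(p-1)/16}\big)^{Z/2}\le e^{-pZ/64}.$$

Take a union bound over a net of mesh $1/(8C_2)$, which has at most $(1+16C_2)^p$ points. For $Z$ above an absolute constant, the failure probability is at most $e^{-2p}$. Combined with the upper bound, this gives $\|L(v)\|_F\ge\sqrt Z/8$ for all unit $v$.

If $k$ singular values of $L(v)$ exceed $1/16$, then $Z/64\le kC_2^2+Z/256$. Hence $k\ge k_0=\lceil Z/(128C_2^2)\rceil$. By Weyl's inequality, multiplying by $J$ loses at most one of these singular values, and adding a matrix of rank at most $q$ loses at most $q$. So $\gamma_{k_0-q-1}\ge\tau/16$.

Set $r=k_0-3q-1$, which is at least $cZ$ when $Z\ge C(q+1)$. Then $r\gamma_{r+2q}\ge c\sqrt Z\,\Lambda$, and the last claim follows by enlarging $C$. The events used depend only on the $G_z$, so the conclusion is uniform in $\Sigma^\circ$, $\Gamma$ and the $\Psi_z$. ∎

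## D. Auxiliary linear algebra results

We identify a symmetric matrix $\Delta$ with the form $\Delta(v,w)=w^T\Delta v$.

**Lemma D.1.** *Let $\mathcal V,\mathcal S_1,\dots,\mathcal S_k$ be subspaces of a Euclidean space. For almost every choice of symmetric forms $\Delta_1,\dots,\Delta_k$ on that space, the map*
$$v\in\mathcal V\longmapsto\big(\Delta_j(v,\cdot)|_{\mathcal S_j}\big)_{j\le k}$$
*has rank $\min(\dim\mathcal V,\sum_j\dim\mathcal S_j)$.*

*Proof.* Minors are polynomials in the $\Delta_j$, so one example suffices. Take subspaces of $\mathcal V$ and $\mathcal S_1$ of common dimension $\min(\dim\mathcal V,\dim\mathcal S_1)$. By the singular value decomposition, they have orthonormal bases $A$ and $B$ for which $D=A^TB$ is diagonal. With $\Delta_1=AB^T+BA^T$, the matrix $B^T\Delta_1A=I+D^2$ is invertible. The first block therefore has maximal rank. Replace $\mathcal V$ by the kernel of this block and repeat. ∎

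**Lemma D.2.** *Let $d\ge1$, $1\le\rho<\min(p,m)$ and $\kappa=(p-\rho)(m-\rho)$. Fix $B\in\mathbb R^{p\times m}$. Put $d'=d$ if $B\neq0$ and $d'=d-1$ if $B=0$. Let $\mathcal B$ be the set of symmetric tuples $(\Delta_1,\dots,\Delta_m)$ for which $\operatorname{rank}\{B+M(v)\}\le\rho$ for some nonzero $v\in\mathcal N$.*

*(a) If $\kappa>d'$, then $\mathcal B$ is a null set.*

*(b) If $\kappa\le d'$, then $\mathcal B$ has nonempty interior.*

*Proof.* We use the following fact twice. If $v$ lies outside a hyperplane $\mathcal H$, a symmetric form is specified freely by the vector $\Delta v$ and by its restriction to $\mathcal H\times\mathcal H$.

(a) Let $v$ range over $\mathcal N\setminus\{0\}$, or over the unit sphere of $\mathcal N$ if $B=0$. This is a manifold of dimension $d'$. By the fact above, $(v,\Delta_1,\dots,\Delta_m)\mapsto B+M(v)$ is a submersion. The matrices of each fixed rank at most $\rho$ form a manifold of codimension at least $\kappa$. Since $\kappa>d'$, its preimage has smaller dimension than the space of tuples. The projection of that preimage onto the space of tuples is therefore null.

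(b) Let $b_1,\dots,b_m$ be the columns of $B$, ordered so that $b_m\ne0$ if $B\ne0$. Fix a nonzero $v_0\in\mathcal N$. Choose a subspace $\mathcal S$ of dimension $p-\rho$ with $v_0\notin\mathcal S$ and, if $B\ne0$, with $b_m\not\perp\mathcal S$. A generic subspace has these properties. Choose a hyperplane $\mathcal H\supseteq\mathcal S$ that avoids $v_0$, and put $\mathcal V=\mathcal N\cap\mathcal H$, of dimension $d-1$.

Let $B'$ have a basis of $\mathcal S^\perp$ as its first $\rho$ columns and zeros elsewhere. Prescribe the vectors $\Delta_jv_0$ so that $B+M(v_0)=B'$. In particular, $\Delta_jv_0=-b_j$ for $j>\rho$. The map $v\mapsto B+M(v)$ meets the manifold of rank-$\rho$ matrices transversally at $v_0$ exactly when
$$v\in\mathcal N\longmapsto\big(\Delta_j(v,\cdot)|_{\mathcal S}\big)_{j>\rho}\tag{D.1}$$
has rank $\kappa$. By the implicit function theorem, a transversal intersection persists under small changes of the tuple. So it suffices to choose the restrictions to $\mathcal H\times\mathcal H$ so that (D.1) has this rank.

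If $\kappa\le d-1$, apply Lemma D.1 in $\mathcal H$ to $\mathcal V$ and $m-\rho$ copies of $\mathcal S$.

The remaining case is $\kappa=d$ with $B\ne0$. Apply Lemma D.1 with $\mathcal S_j=\mathcal S$ for $\rho<j<m$ and $\mathcal S_m=\mathcal S\cap b_m^\perp$. These dimensions sum to $d-1$, so we obtain forms $\Delta_j'$ on $\mathcal H$ whose map is injective on $\mathcal V$. Use the restriction $\ell\Delta_j'$ for $\rho<j<m$ and $\Delta_m'$ for $j=m$. A vector $sv_0+v'$, with $v'\in\mathcal V$, lies in the kernel of (D.1) exactly when, for all $w\in\mathcal S$,
$$\Delta_j'(v',w)=\frac s\ell\,b_j^Tw\quad(\rho<j<m),\qquad\Delta_m'(v',w)=s\,b_m^Tw.$$
At $\ell=\infty$, restricting the last equation to $\mathcal S_m$ gives $v'=0$. Then $b_m\not\perp\mathcal S$ gives $s=0$. This square linear system is nonsingular in the limit, hence for all large $\ell$. ∎

The last lemma uses two classical inequalities (Horn and Johnson, 1991, Chapter 3). Weyl's inequality is $s_{i+j+1}(A+B)\le s_{i+1}(A)+s_{j+1}(B)$. Mirsky's inequality gives $\|A-B\|_*\ge\sum_j|s_j(A)-s_j(B)|$ and $\|A-B\|_F^2\ge\sum_j\{s_j(A)-s_j(B)\}^2$.

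**Lemma D.3.** *Let $r\ge1$ and $t>0$.*

*(a) If $\operatorname{rank}B\le q$, then $\|B+D\|_*\ge\|B\|_*+\|D\|_*-2\sqrt q\,\|D\|_F$.*

*(b) If $W\in\mathcal F$, then $s_r(W^{1/2}A)\ge s_{r+2q}(A)/\sqrt2$.*

*(c) $\frac14\|A-D\|_F^2+\frac t2\|D\|_*\ge\frac r4\min\{s_r(A)^2,\ t\,s_r(A)\}$.*

*Proof.* (a) Mirsky's inequality bounds the left side below by $\sum_{j\le q}\{s_j(B)-s_j(D)\}+\sum_{j>q}s_j(D)$. Now use $\sum_{j\le q}s_j(D)\le\sqrt q\|D\|_F$.

(b) Let $\Pi$ project onto the eigenspaces of $W$ with eigenvalues at least $1/2$. Then $W\succeq\Pi/2$, and the trace constraint gives $\operatorname{rank}(I-\Pi)\le2q$. By Weyl's inequality, $\sqrt2\,s_r(W^{1/2}A)\ge s_r(\Pi A)\ge s_{r+2q}(A)$.

(c) By Mirsky's inequality, the left side is at least
$$\sum_j\min_{y\ge0}\Big\{\tfrac14(s_j(A)-y)^2+\tfrac t2y\Big\}.$$
Writing $s=s_j(A)$, the minimum equals $s^2/4$ for $s\le t$, and $ts/2-t^2/4\ge ts/4$ for $s>t$. Keep the first $r$ terms. ∎
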